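# Network Cost Minimization at Fixed Degree and Coupling: Communication Polylogarithmic in the Condition Number

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimization of a sum of convex node and link costs over a network, where the total cost is smooth and strongly convex with condition number $\kappa$. The distributed Newton's method of Cao and Liu splits the Hessian into a block diagonal part and a remainder, and its guaranteed linear rate deteriorates with $\kappa$. We show that the spectral gap $\lambda$ of this same splitting can take over almost all of the role of $\kappa$. We analyze a method in which every node approximately optimizes its $K$-hop neighborhood. For even $K\ge144/\lambda$, it converges globally and linearly, and $\kappa$ enters the rate only through an exponent that decays geometrically in $K$. For fixed $\lambda$ and fixed maximum degree, relative accuracy $\varepsilon$ is reached in $p\,\mathrm{polylog}(\kappa)\log(1/\varepsilon)$ communication rounds on networks of any size, where $p$ is the local dimension and each message holds $O(p)$ numbers. Accelerated gradient descent guarantees $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. The radius used is of order $\log\log\kappa$, and an example shows that this order is necessary for the method's per-iteration guarantee. If the Hessian is Lipschitz continuous, a final Newton phase attains the optimal asymptotic rate per round.**

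***Index Terms*—Communication complexity, condition number, decentralized optimization, linear convergence, network cost minimization, overlapping decomposition.**

## I. Introduction

Many estimation and control tasks assign a decision vector to each agent of a network and a cost to each pair of neighboring decisions. Multitask learning is a typical example [3]. The agents must minimize the total cost by exchanging short messages, and the number of exchanges is often the main expense. It is therefore important to know how this number grows when the costs become ill-conditioned.

One line of work uses Hessian splitting. Building on the network Newton method [2], Cao and Liu [1] write the Hessian as $\mathbf H=\mathbf D-\mathbf B$, with $\mathbf D$ block diagonal, and truncate the resulting series for $\mathbf H^{-1}$. Their main theorem establishes global linear convergence when the local costs are strongly convex and smooth with Lipschitz Hessians. Its step size depends on the initial optimality gap, and its iteration bound is at least linear in the condition number $\kappa$. The message passing method of [4] also has a rate governed by curvature ratios. Accelerated gradient descent [5] needs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds, which is optimal if only $\kappa$ is specified.

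A second line of work replaces $\kappa$ by other parameters. Hessian stability [6] and relative smoothness [7] do so by comparing the Hessians at different points, or by comparing them with a known reference function. The spectral gap $\lambda$ of the splitting in [1] gives no such control, because it compares $\mathbf H(\mathbf x)$ with $\mathbf D(\mathbf x)$ at the same point only.

The work closest to ours concerns overlapping decomposition. Additive Schwarz methods for convex minimization are analyzed in [8], [9] through stable decompositions in a fixed norm. Sharper estimates are available for semilinear elliptic energies [10] and the $p$-Laplacian [11]. On graphs, overlapping schemes and local algorithms have been studied through the exponential decay of sensitivity [12]–[15]. Such estimates carry a prefactor that depends on the conditioning, and overcoming a power of $\kappa$ takes a radius of order $\log\kappa$. Even in a network of bounded degree, a neighborhood of that radius can contain polynomially many nodes in $\kappa$.

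To our knowledge, all earlier size-independent guarantees for general convex link costs on bounded-degree networks grow as a power of $\kappa$, even when $\lambda$ is constant. This article removes that power. The contributions are as follows.

1) We prove global linear convergence of a $K$-hop method with factor $1-1/(64V^2\kappa^{\omega})$ for even $K\ge144/\lambda$ (Theorem 1). Here $V$ bounds $K$ and the neighborhood sizes, and $\omega=(1+\sqrt\lambda)^{-(K-2)/4}$. The step size is independent of the initial point. Individual costs need only be convex, and the Hessian need not be Lipschitz continuous.
2) We show that the geometric decay of $\omega$ cannot be improved for this method, up to a constant factor in the decay rate (Proposition 1).
3) We deduce a round complexity that is polylogarithmic in $\kappa$ for fixed degree and $\lambda$ (Theorem 3). With a Lipschitz Hessian, a standard Newton phase (Theorem 2) then makes the leading term in $\log(1/\varepsilon)$ optimal.

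The method is an additive Schwarz iteration, not the algorithm of [1], and the novelty lies in its analysis. The improvement concerns large $\kappa$ at fixed $\lambda$. When $\lambda$ is of order $1/\kappa$, accelerated gradient descent is already optimal.

Section II states the problem and the algorithm. Section III presents the convergence analysis, Section IV gives worst-case examples, and Section V counts communication and computation. Section VI concludes. Proofs are collected in the Appendix.

*Notations:* The norm $\|\cdot\|$ is Euclidean or spectral, and $\preceq$ is the semidefinite order. Logarithms are natural unless a base is shown. We write $s_+=\max\{s,0\}$ and $\mathrm{dist}$ for the graph distance.

## II. Problem Formulation and Algorithm Development

### A. Problem Formulation

Let the network be a simple undirected graph on $n$ nodes, with neighbor sets $\Omega_i$ and degrees at most $C$, where $C\ge1$. Node $i$ controls $\mathbf x_i\in\mathbb R^p$ and can evaluate the costs in which $\mathbf x_i$ appears. The problem is

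$$\text{Minimize}\quad F(\mathbf x)=\sum_{i=1}^n f_i(\mathbf x_i)+\sum_{i=1}^n\sum_{j\in\Omega_i}g_{ij}(\mathbf x_i,\mathbf x_j).\tag{1}$$

*Assumption 1:* Each $f_i$ and $g_{ij}$ is convex and twice continuously differentiable. There are $0<m\le M$ such that $\mathbf H(\mathbf x):=\nabla^2F(\mathbf x)$ satisfies $m\mathbf I\preceq\mathbf H(\mathbf x)\preceq M\mathbf I$ for all $\mathbf x$.

*Assumption 2:* $\mathbf H$ is $L$-Lipschitz continuous for some $L>0$.

Both follow from the assumptions of [1], by Lemmas 1 and 5 there. Assumption 2 is needed only for the Newton phase. Put $\kappa=M/m$, and denote the minimizer and the minimum by $\mathbf x^*$ and $F^*$.

The splitting of [1] uses the block diagonal matrix with blocks

$$[\mathbf D(\mathbf x)]_{ii}=\nabla^2f_i(\mathbf x_i)+2\sum_{j\in\Omega_i}\big[\nabla^2_{\mathbf x_i}g_{ij}(\mathbf x_i,\mathbf x_j)+\nabla^2_{\mathbf x_i}g_{ji}(\mathbf x_j,\mathbf x_i)\big].$$

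The remainder $\mathbf B=\mathbf D-\mathbf H$ is a sum of link Hessians with the signs of their off-diagonal blocks reversed, so $\mathbf B\succeq\mathbf 0$. A *splitting gap* is any $\lambda\in(0,1)$ such that

$$\lambda\mathbf D(\mathbf x)\preceq\mathbf H(\mathbf x)\preceq\mathbf D(\mathbf x)\qquad\text{for all }\mathbf x.\tag{2}$$

Equivalently, $1-\lambda$ bounds the spectral radius of $\mathbf D^{-1/2}\mathbf B\mathbf D^{-1/2}$, the quantity estimated in [1, Lemma 2]. Condition (2) is not an extra hypothesis: since $\mathbf D\preceq2M\mathbf I$, it always holds with $\lambda=1/(2\kappa)$. However, $\lambda$ can stay constant while $\kappa\to\infty$, as in Section IV-A. We write $c=\sqrt\lambda$.

### B. Algorithm Development

Fix an integer $K\ge0$. Let $\mathcal N_a$ be the set of nodes within $K$ hops of node $a$, and let $V\ge\max\{K,\max_a|\mathcal N_a|\}$. The largest decrease available inside $\mathcal N_a$ is

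$$\delta_a(\mathbf x)=F(\mathbf x)-\min\{F(\mathbf x+\mathbf d):\mathbf d_i=\mathbf 0\text{ for }i\notin\mathcal N_a\}.$$

Each node secures half of this decrease, and the proposals are then averaged.

> **Algorithm 1: Overlapping method, procedures at node $a$.**
>
> For $t=0,1,2,\dots$:
> 1. Find $\mathbf d^a$, supported on $\mathcal N_a$, with $F(\mathbf x_t+\mathbf d^a)\le F(\mathbf x_t)-\frac12\delta_a(\mathbf x_t)$.
> 2. Send $\mathbf d^a_i$ to each $i\in\mathcal N_a$.
> 3. Update $\mathbf x_{t+1,a}=\mathbf x_{t,a}+\frac1{2V}\sum_{b\in\mathcal N_a}\mathbf d^b_a$.

For quadratic costs, a Newton step restricted to $\mathcal N_a$ performs Step 1. Section V implements Step 1 for general costs, using short messages and without transmitting any cost function.

## III. Convergence Analysis

Assumption 1 and (2) are in force throughout this section.

### A. The Global Linear Convergence

We first convert the pointwise condition (2) into an inequality between values of $F$ at distant points.

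*Lemma 1:* Let $\sigma_1,\dots,\sigma_n\in\{-1,1\}$, and let $\mathbf T$ be block diagonal with blocks $\frac12(1+c\sigma_i)\mathbf I$. For all $\mathbf x,\mathbf v$,

$$F(\mathbf x+\mathbf T\mathbf v)+F(\mathbf x+(\mathbf I-\mathbf T)\mathbf v)\le F(\mathbf x)+F(\mathbf x+\mathbf v).$$

Now fix $\mathbf x$, and put $\mathbf u=\mathbf x^*-\mathbf x$ and $\Delta=F(\mathbf x)-F^*$. For $z\in\mathbb R^n$, let $\mathbf x(z)$ have blocks $\mathbf x_i+z_i\mathbf u_i$, and define

$$G(z)=F(\mathbf x(z))-F^*,\qquad\phi(z)=G(z)-\Delta.$$

We divide $G$ among the terms of (1). Let $\mathcal E$ consist of the pairs $(i,j)$ with $j\in\Omega_i$ and the loops $(i,i)$.

- For a link $e=(i,j)$, let $G_e(s,t)$ be $g_{ij}$ minus its tangent plane at $(\mathbf x_i^*,\mathbf x_j^*)$, evaluated at $(\mathbf x_i+s\mathbf u_i,\mathbf x_j+t\mathbf u_j)$.
- For a loop $e=(i,i)$, let $G_e(s,t)$ be $f_i$ minus its tangent plane at $\mathbf x_i^*$, evaluated at $\mathbf x_i+\frac{s+t}2\mathbf u_i$.

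Each $G_e$ is convex and nonnegative, and $G_e(1,1)=0$. Put $\phi_e=G_e-G_e(0,0)$. Because $\nabla F(\mathbf x^*)=\mathbf 0$,

$$G(z)=\sum_{e=(i,j)}G_e(z_i,z_j),\qquad\phi(z)=\sum_{e=(i,j)}\phi_e(z_i,z_j).$$

The next lemma bounds the cost of moving the two ends of a link by unequal fractions. For $s\ge t\ge0$, define

$$\Gamma(s,t)=\Gamma(t,s)=s\min\{4(s/t)^{1/c},\,\kappa\},$$

where the minimum is $\kappa$ if $t=0$.

*Lemma 2:* There are $b_e\ge0$ with $\sum_eb_e\le10\Delta$ such that $\phi_e(s,t)\le\Gamma(s,t)b_e$ whenever $s,t\ge0$ and $\Gamma(s,t)\le1$.

If each unequal move is paired with its mirror image, small moves yield a net decrease. For $r>0$, let $v_+=(e^r,1)/(1+e^r)$ and $v_-=(1,e^r)/(1+e^r)$.

*Lemma 3:* If $0<\gamma\le e^{-3r/\lambda}$, then

$$\sum_e[\phi_e(\gamma v_+)+\phi_e(\gamma v_-)]\le-\gamma\Delta.$$

We apply these lemmas to a partition of unity whose weights first decay exponentially with distance, and then doubly exponentially. Lemma 3 handles the first range and Lemma 2 the second. The weights fall below $1/\kappa$ after order $\log\log\kappa$ hops, at which point they can be cut off.

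*Lemma 4:* Let $K\ge144/\lambda$ be even, and put $\omega=(1+c)^{-(K-2)/4}$. For every $\mathbf x$,

$$\sum_{a=1}^n\delta_a(\mathbf x)\ge\frac{F(\mathbf x)-F^*}{16V\kappa^\omega}.$$

This leads to the main theorem.

*Theorem 1:* Under Assumption 1, for every network and every $\mathbf x_0$, Algorithm 1 satisfies

$$F(\mathbf x_t)-F^*\le\xi^t\,[F(\mathbf x_0)-F^*],\qquad t\ge0.\tag{3}$$

For every $K\ge0$, one may take $\xi=1-1/(4V\kappa)$. If $\lambda$ is a splitting gap and $K\ge144/\lambda$ is even, one may take

$$\xi=1-\frac1{64V^2\kappa^{\omega}},\qquad\omega=(1+\sqrt\lambda)^{-(K-2)/4}.\tag{4}$$

In particular, let $K_*$ be the least even integer with

$$K_*\ge2+\frac{144}\lambda+\frac{6\log\log(e\kappa)}{\sqrt\lambda}.$$

For $K=K_*$, inequality (3) holds with $\xi=1-1/(64eV^2)$.

*Remark 1:* Let $m_0,M_0$ be the local curvature bounds of [1], so that we may take $\kappa=(1+2C)M_0/m_0$. The factor in [1, Theorem 1] has $1-\xi\le m_0/((1+4C)M_0)$, whatever the step size and truncation order. The choice $K=0$, $V=1$ matches this bound within a factor of four, from any initial point. In (4), additional hops reduce the exponent of $\kappa$ geometrically.

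### B. The Quadratic Convergence Phase

Near the solution, the same splitting can be used as a preconditioner. The following result is a routine combination of inexact Newton steps and Chebyshev iteration [17, Ch. 12], included to complete the round count. Put $q=(1-c)/(1+c)$.

*Theorem 2:* Let Assumptions 1 and 2 hold, let $\|\mathbf y_0-\mathbf x^*\|\le m/(2L)$, and let $0<\varepsilon<m/(2L)$. Define

$$\rho_t=\max\{2^{-2^t},L\varepsilon/m\},\qquad T=\lceil\log_2\log_2(m/(L\varepsilon))\rceil.$$

For $t<T$, obtain $\mathbf y_{t+1}-\mathbf y_t$ by applying

$$k_t=\left\lceil\frac{\log(8\sqrt\kappa\,\rho_t/\rho_{t+1})}{\log(1/q)}\right\rceil$$

Chebyshev steps to the Newton system at $\mathbf y_t$, starting from zero and preconditioning with $\mathbf D(\mathbf y_t)$. Then $\|\mathbf y_t-\mathbf x^*\|\le m\rho_t/L$ for $t\le T$, so $\|\mathbf y_T-\mathbf x^*\|\le\varepsilon$. The number of neighbor exchanges is at most

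$$\frac{\log(m/(2L\varepsilon))}{\log(1/q)}+T\Big(1+\frac{\log(8\sqrt\kappa)}{2\sqrt\lambda}\Big).$$

## IV. Worst-Case Examples

### A. The Radius

The double logarithm in $K_*$ reflects the actual behavior of Algorithm 1.

*Proposition 1:* Let $0<\lambda\le1/16$, $\kappa\ge5$, $K\ge1$ and $n>2K+1$. There is an instance on the $n$-cycle with $p=1$ that satisfies Assumptions 1 and 2 with $M/m=\kappa$, has splitting gap $\lambda$, and has the following property. From $\mathbf x_0=\mathbf 0$, even with exact local solves and any step size in $(0,1]$ in place of $1/(2V)$,

$$\frac{F(\mathbf x_0)-F(\mathbf x_1)}{F(\mathbf x_0)-F^*}\le240(2K+1)^2e^{1/\sqrt\lambda}\,\kappa^{-\exp(-5\sqrt\lambda(2K+1))}.$$

Thus, for fixed $\lambda\le1/16$ and large $K$, the best exponent of $\kappa$ in (3) is $\exp(-\Theta(\sqrt\lambda K))$. If $K\le\log\log\kappa/(20\sqrt\lambda)$, the right-hand side tends to zero faster than every negative power of $\log\kappa$. This is a statement about the guarantee (3) for Algorithm 1. It is not a lower bound for other algorithms.

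### B. The Rate per Round

The rate $q$ is optimal by a classical propagation argument, as in [5], [19]. On the $n$-cycle with nodes $0,\dots,n-1$, take

$$F(\mathbf x)=\pm x_0+\frac\lambda2\sum_ix_i^2+\frac{1-\lambda}8\sum_i(x_i-x_{i+1})^2.$$

Here $\mathbf D=\mathbf I$, and (2) holds. The solution has entries $x_k^*=\mp A(q^k+q^{n-k})$ for some $A>0$, so $\|\mathbf x^*\|\le2A/(1-q)$.

If $n\ge2t+2$, node $t+1$ cannot learn the sign within $t$ rounds. For one of the two signs, any deterministic algorithm therefore has error at least $\frac12(1-q)q^{t+1}\|\mathbf x^*\|$, whatever its message length.

## V. Communication and Computational Complexity

### A. Communication Complexity

In one round, a node may send $O(p)$ numbers to each neighbor. The nodes know $m$, $M$, $\lambda$, $V$, and shortest routes inside the sets $\mathcal N_a$.

For Step 1 we use the center-of-gravity method [16, Theorem 2.1]. For a convex function on a convex body in $\mathbb R^N$, it finds, after $k$ evaluations of value and gradient, a point whose error is at most $(1-1/e)^{k/N}$ times the range of the function on that body.

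*Theorem 3:* Let Assumption 1 hold, let $\lambda$ be a splitting gap, and take $K=K_*$. For $0<\varepsilon<1/2$, Algorithm 1 reaches $F(\mathbf x_t)-F^*\le\varepsilon[F(\mathbf x_0)-F^*]$ within $R\log(1/\varepsilon)$ rounds, where $R=O(pV^6\log(2\kappa))$. In particular:

1) On every network of maximum degree at most $C$, one can take
$$R\le p\,(C+1)^{O(1/\lambda)}\,(\log(e\kappa))^{O(\log(C+1)/\sqrt\lambda)}.$$

2) If every $K$-hop neighborhood has at most $AK^d$ nodes, with fixed $A,d\ge1$, one can take
$$R=O\big(p\,(\lambda^{-1}\log\log(e^2\kappa))^{6d}\log(2\kappa)\big).$$

Suppose also that Assumption 2 holds, and that $L$ and a bound $\Delta_0\ge F(\mathbf x_0)-F^*$ are known. Then Algorithm 1 followed by the Newton phase reaches distance $\varepsilon$ from $\mathbf x^*$ within

$$O\Big(R\log\Big(2+\frac{L^2\Delta_0}{m^3}\Big)\Big)+(1+o(1))\frac{\log(1/\varepsilon)}{\log(1/q)}$$

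rounds, where $o(1)\to0$ as $\varepsilon\to0$ with $m,M,L,\lambda$ fixed.

The bound on $R$ does not involve $n$. By Section IV-B, the coefficient of $\log(1/\varepsilon)$ in the last display cannot be lowered in any bound that holds for all network sizes.

### B. Computational Complexity

Algorithm 1 evaluates only local values and gradients, but exact centers of gravity are expensive to compute. The ellipsoid method [16, Theorem 2.4] can be used instead. It needs arithmetic polynomial in $pV$ per evaluation and multiplies the round count by $O(pV)$. The Newton phase needs one $p\times p$ factorization per node and Newton step. The constants have not been optimized, and we make no claim about practical running times.

## VI. Conclusion

For network cost minimization with fixed degree and fixed splitting gap, ill-conditioning costs only a polylogarithmic factor in communication. The reason is that overlap reduces the exponent of the condition number geometrically, and this decay is tight for the method analyzed. On general networks our bound is exponential in $1/\lambda$, and the exponent of $\log\kappa$ depends on $\lambda$ and the degree. We leave open whether a bound polynomial in $p$, $1/\lambda$ and $\log\kappa$ holds on all networks.

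## Appendix

We use two elementary facts. First, since $\phi_e$ is convex and $\phi_e(0,0)=0$,

$$\phi_e\Big(\sum_k\theta_kv_k\Big)\le\sum_k\theta_k\phi_e(v_k)\qquad\text{if }\theta_k\ge0,\ \sum_k\theta_k\le1.\tag{5}$$

Second, let $z$ have independent, identically distributed entries taking finitely many values, and let $Z,Z'$ be independent copies of one entry. Then

$$\sum_e\mathbb E\,G_e(Z,Z')\le\mathbb E\,G(z),\qquad\sum_e\mathbb E\,\phi_e(Z,Z')\le\mathbb E\,\phi(z).\tag{6}$$

Indeed, each link contributes equally to the two sides, and for loops the inequality is convexity.

### A. Proof of Lemma 1

Put $\mathbf a=\mathbf T\mathbf v$, $\mathbf b=\mathbf v-\mathbf a$ and $\mathbf w=\mathbf a-\mathbf b$. The blocks of $\mathbf w$ are $c\sigma_i\mathbf v_i$, and $\mathbf D$ is block diagonal. Hence, at every point, (2) gives

$$4\mathbf a^{\mathsf T}\mathbf H\mathbf b=\mathbf v^{\mathsf T}\mathbf H\mathbf v-\mathbf w^{\mathsf T}\mathbf H\mathbf w\ge\lambda\mathbf v^{\mathsf T}\mathbf D\mathbf v-\mathbf w^{\mathsf T}\mathbf D\mathbf w=0.$$

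Therefore

$$F(\mathbf x+\mathbf v)-F(\mathbf x+\mathbf a)-F(\mathbf x+\mathbf b)+F(\mathbf x)=\int_0^1\!\!\int_0^1\mathbf a^{\mathsf T}\mathbf H(\mathbf x+s\mathbf a+t\mathbf b)\mathbf b\,ds\,dt\ge0.\qquad\blacksquare$$

### B. Proof of Lemma 2

Put $\alpha=(1+c)/2$ and $\bar\alpha=(1-c)/2$. For fixed signs, let $z^{(k)}_i=((1+c\sigma_i)/2)^k$. Lemma 1 and $G\ge0$ give $G(z^{(k+1)})\le\Delta+G(z^{(k)})$. Since $G(z^{(0)})=0$, we have $G(z^{(k)})\le k\Delta$. Averaging over independent uniform signs, and using (6) and $G_e\ge0$, gives

$$\sum_e[G_e(\alpha^k,\bar\alpha^k)+G_e(\bar\alpha^k,\alpha^k)]\le4k\Delta.$$

Next, let $z$ be uniform on $\{0,1\}^n$. Then $\mathbb E\,G(z)\le M\|\mathbf u\|^2/4\le\kappa\Delta/2$, so (6) gives

$$\sum_e[G_e(1,0)+G_e(0,1)]\le2\kappa\Delta.$$

Define

$$b_e=\frac{G_e(1,0)+G_e(0,1)}\kappa+\sum_{k\ge1}2^{-k}[G_e(\alpha^k,\bar\alpha^k)+G_e(\bar\alpha^k,\alpha^k)].$$

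These numbers sum to at most $2\Delta+8\Delta$.

By symmetry, assume $s\ge t$. We use $\phi_e\le G_e$ and $\phi_e(1,1)\le0$.

If $\Gamma(s,t)=s\kappa\le1$, write $(s,t)=(s-t)(1,0)+t(1,1)$. The coefficients sum to $s\le1$, so (5) gives $\phi_e(s,t)\le s\kappa b_e$.

Otherwise, $t>0$ and $\Gamma(s,t)=4s(s/t)^{1/c}$. Put $k=1+\lfloor\log(s/t)/(2c)\rfloor$. Since $\alpha/\bar\alpha\ge e^{2c}$, we have $(\alpha/\bar\alpha)^k\ge s/t$. Thus

$$(s,t)=\theta(\alpha^k,\bar\alpha^k)+\theta'(1,1)$$

with $\theta,\theta'\ge0$. Since $\alpha\ge1/2$, we have $\theta+\theta'\le2^ks$. Also $4^ks\le\Gamma(s,t)\le1$. By (5),

$$\phi_e(s,t)\le2^ks\cdot2^kb_e\le\Gamma(s,t)b_e.\qquad\blacksquare$$

### C. Proof of Lemma 3

This time, draw fresh signs at every step, and let $z^{(k)}_i=\prod_{l=1}^k(1+c\sigma_{l,i})/2$. With uniform signs, $\mathbf T$ and $\mathbf I-\mathbf T$ have the same distribution. Lemma 1 therefore gives $\mathbb E\phi(z^{(k+1)})\le\frac12\mathbb E\phi(z^{(k)})$, and so

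$$\mathbb E\phi(z^{(k)})\le-2^{-k}\Delta.$$

Let $Z,Z'$ be independent copies of $z^{(k)}_1$, and put $s=\mathbb E\max\{Z,Z'\}$ and $t=\mathbb E\min\{Z,Z'\}$. By exchangeability and Jensen's inequality,

$$\phi_e(s,t)+\phi_e(t,s)\le2\,\mathbb E\phi_e(Z,Z').$$

Put $\gamma_0=s+t=2^{1-k}$. Then (6) yields

$$\sum_e[\phi_e(s,t)+\phi_e(t,s)]\le-\gamma_0\Delta.\tag{7}$$

Moreover,

$$t\le(\mathbb E\sqrt Z)^2=2^{-k}\Big(\frac{1+\sqrt{1-\lambda}}2\Big)^k\le\frac{\gamma_0}2e^{-\lambda k/4}.$$

Choose $k=\lceil4r/\lambda\rceil$. Then $t\le\gamma_0e^{-r}/2\le\gamma_0/(1+e^r)$. Hence $\gamma_0v_+$ and $\gamma_0v_-$ are convex combinations of $(s,t)$ and $(t,s)$, with the two weights interchanged. By convexity and (7), the lemma holds for $\gamma=\gamma_0$.

Finally, $\gamma_0\ge2^{-4r/\lambda}\ge e^{-3r/\lambda}$, and (5) extends the inequality to every smaller $\gamma$. $\blacksquare$

### D. Proof of Lemma 4

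*Step 1: The weights.* Set

$$J=K/2,\qquad\beta=\frac{8\log V+\omega\log\kappa}J,\qquad\zeta=4e^{3\beta/c},\qquad\gamma=\tfrac14e^{-9\beta/\lambda}.$$

Since $V\ge K\ge144$ and $J\ge72/\lambda\ge6/c$, we have

$$\beta\ge16/V,\qquad e^{-\beta J}\le V^{-8},\qquad\zeta e^{-\beta J}\le4V^{-4},\qquad\gamma\zeta\le1.\tag{8}$$

Define $\ell(0)=0$ and

$$\ell(k+1)=\ell(k)+\beta+c\,(\ell(k)-\beta J)_+.$$

Then $\ell(k)=\beta k$ for $k\le J$. By the arithmetic–geometric mean inequality,

$$\ell(K)-\beta J=\beta\sum_{h=0}^{J-1}(1+c)^h\ge\beta J(1+c)^{(J-1)/2}=\frac{\beta J}\omega\ge\log\kappa.\tag{9}$$

Let $w_{ai}=e^{-\ell(\mathrm{dist}(a,i))}$ for $i\in\mathcal N_a$, and $w_{ai}=0$ otherwise. Put $W_i=\sum_aw_{ai}\ge1$ and $P_{ai}=w_{ai}/W_i$, so that $\sum_aP_{ai}=1$.

Let $i,j$ be neighbors. Separating the centers $a$ with $\mathrm{dist}(a,j)<J$ from the others, and using (8), gives

$$W_j\le e^\beta W_i+Ve^{-\beta J}\le(e^\beta+\beta)W_i\le e^{2\beta}W_i.\tag{10}$$

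The vector $z^a=(\frac\gamma2P_{ai})_i$ is supported on $\mathcal N_a$, so $\delta_a(\mathbf x)\ge-\phi(z^a)$. We bound $\sum_a\phi(z^a)$ one term at a time.

Fix $e=(i,j)\in\mathcal E$, and put $k_a=\min\{\mathrm{dist}(a,i),\mathrm{dist}(a,j)\}$. Call $a$ *near* if $k_a<J$, and *far* if $J\le k_a\le K$. All other centers contribute zero.

*Step 2: Far centers.* Both $P_{ai}$ and $P_{aj}$ are at most $e^{-\ell(k_a)}\le e^{-\beta J}$.

If $k_a<K$, the recursion for $\ell$ and (10) give

$$|\log(P_{ai}/P_{aj})|\le3\beta+c(\ell(k_a)-\beta J).$$

Hence

$$\Gamma(P_{ai},P_{aj})\le4\exp\big(-\ell(k_a)+3\beta/c+\ell(k_a)-\beta J\big)=\zeta e^{-\beta J}.$$

If $k_a=K$, then $\Gamma(P_{ai},P_{aj})\le\kappa e^{-\ell(K)}\le e^{-\beta J}$ by (9).

There are at most $2V$ far centers, and $\Gamma$ is positively homogeneous of degree one. Lemma 2 and (8) therefore give

$$\sum_{a\text{ far}}\phi_e(z^a_i,z^a_j)\le4\gamma V^{-3}b_e.\tag{11}$$

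*Step 3: Near centers.* Here $|\log(P_{ai}/P_{aj})|\le3\beta$ by (10). Take $v_\pm$ with $r=3\beta$. Then

$$(P_{ai},P_{aj})=A_a^+v_++A_a^-v_-,\qquad A_a^\pm\ge0,\qquad A_a^++A_a^-\le2.$$

(This reduction of bounded ratios to two extreme patterns is familiar from differential privacy [18].) Put $A^\pm=\sum_{a\text{ near}}A_a^\pm$ and $\phi_e^\pm=\phi_e(\gamma v_\pm)$. By (5),

$$\sum_{a\text{ near}}\phi_e(z^a_i,z^a_j)\le\tfrac12(A^+\phi_e^++A^-\phi_e^-).$$

Since $v_++v_-=(1,1)$, the vector $(1-A^+)v_++(1-A^-)v_-$ is the sum of $(P_{ai},P_{aj})$ over the far centers. Its entries thus lie in $[0,Ve^{-\beta J}]$. The inverse of the matrix with columns $v_+,v_-$ has maximum absolute row sum

$$\frac{e^r+1}{e^r-1}\le1+\frac2r\le V.$$

Consequently $|A^\pm-1|\le\tau$, where $\tau:=V^2e^{-\beta J}$ does not depend on $e$.

We have $\Gamma(\gamma v_\pm)\le\gamma\zeta\le1$, so Lemma 2 gives $\phi_e^\pm\le\gamma\zeta b_e$. Write $A^\pm$ as $1-\tau$ plus a number in $[0,2\tau]$. Since $\tau\zeta\le4V^{-2}$ by (8),

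$$\sum_{a\text{ near}}\phi_e(z^a_i,z^a_j)\le\frac{1-\tau}2(\phi_e^++\phi_e^-)+8\gamma V^{-2}b_e.\tag{12}$$

*Step 4: Summation.* Add (11) and (12), and sum over $e$. Lemma 3 applies because $\gamma\le e^{-3r/\lambda}$. Together with $\sum_eb_e\le10\Delta$, $\tau\le V^{-2}$ and $V\ge144$, it yields

$$\sum_a\delta_a(\mathbf x)\ge\gamma\Delta\Big(\frac{1-\tau}2-\frac{90}{V^2}\Big)\ge\frac{\gamma\Delta}4.$$

Finally, $\lambda J\ge72$ implies $9\beta/\lambda\le\log V+\omega\log\kappa$. Thus $\gamma\ge1/(4V\kappa^\omega)$. $\blacksquare$

### E. Proof of Theorem 1

Each term of (1) is affected by at most $2V$ of the vectors $\mathbf d^a$. Applying convexity to each term separately gives

$$F(\mathbf x_{t+1})-F(\mathbf x_t)\le\frac1{2V}\sum_a[F(\mathbf x_t+\mathbf d^a)-F(\mathbf x_t)]\le-\frac1{4V}\sum_a\delta_a(\mathbf x_t).$$

A gradient step on block $a$ shows that $\delta_a\ge\|[\nabla F]_a\|^2/(2M)$. By strong convexity, $\sum_a\delta_a\ge(F-F^*)/\kappa$, which proves the first rate. Lemma 4 proves (4).

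For $K=K_*$, the inequality $\log(1+c)\ge c\log2$ gives $\omega\le1/\log(e\kappa)$. Hence $\kappa^\omega\le e$. $\blacksquare$

### F. Proof of Theorem 2

Let $\mathbf d^*$ be the exact Newton step at $\mathbf y_t$. By (2), the spectrum of $\mathbf D^{-1}\mathbf H$ lies in $[\lambda,1]$. After $k$ Chebyshev steps, the error in the $\mathbf H$-norm is therefore at most $2q^k\|\mathbf d^*\|_{\mathbf H}$. In the Euclidean norm it is at most $2\sqrt\kappa\,q^k\|\mathbf d^*\|$. These steps take $k$ exchanges, including the exchange of $\mathbf y_t$.

Assumption 2 gives

$$\|\mathbf y_t+\mathbf d^*-\mathbf x^*\|\le\frac L{2m}\|\mathbf y_t-\mathbf x^*\|^2.$$

If $\|\mathbf y_t-\mathbf x^*\|\le m\rho_t/L$, then $\|\mathbf d^*\|\le2m\rho_t/L$, and

$$\frac Lm\|\mathbf y_{t+1}-\mathbf x^*\|\le\frac{\rho_t^2}2+4\sqrt\kappa\,q^{k_t}\rho_t\le\rho_{t+1}.$$

This proves the error bound by induction. In $\sum_{t<T}k_t$, the terms $\log(\rho_t/\rho_{t+1})$ telescope. The stated count follows from $\log(1/q)\ge2c$. $\blacksquare$

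### G. Proof of Proposition 1

*The link cost.* Put $\sigma=2\sqrt\lambda\le1/2$, $l=1/\sigma-1$ and $\Lambda=(\kappa-1)/4\ge1$. Define

$$\psi(s,t)=s_+^{\,l+2}/t^{\,l}\qquad(t>0),$$

with $\psi(s,0)=0$ for $s\le0$, and $\psi=+\infty$ elsewhere. For $t>0$, its second derivatives satisfy $\psi_{ss},\psi_{tt}\ge0$ and

$$\psi_{st}^2=(1-\sigma^2)\psi_{ss}\psi_{tt}.$$

The function $\psi$ is closed, convex and positively homogeneous of degree two. With $S=\mathrm{diag}(1+\sigma,1-\sigma)$, we claim that

$$\langle y-y',S(w-w')\rangle\ge0\qquad\text{for }y\in\partial\psi(w),\ y'\in\partial\psi(w').\tag{13}$$

For two points with $t>0$, this follows by integrating the Hessian. At a boundary point $(s,0)$ with $s\le0$, the subgradients are $(0,y_2)$ with $y_2\le0$. The case of the zero subgradient follows by taking limits along $(s,t)$ as $t\downarrow0$. A negative $y_2$ can only increase the left side of (13).

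Let $\psi_\Lambda(z)=\min_w\{\psi(w)+\Lambda\|z-w\|^2\}$. This function is nonnegative, convex and homogeneous of degree two, with a $2\Lambda$-Lipschitz gradient. If $w$ is the minimizer, then $y=\nabla\psi_\Lambda(z)$ lies in $\partial\psi(w)$ and $z=w+y/(2\Lambda)$. Hence $\psi_\Lambda$ also satisfies (13).

Let $g$ be the convolution of $\psi_\Lambda$ with a smooth symmetric probability density supported in a ball of radius $\nu$. Then $g$ satisfies (13), has a Lipschitz Hessian, and obeys $\psi_\Lambda\le g\le\psi_\Lambda+\Lambda\nu^2$. By (13), $g_{st}^2\le(1-\sigma^2)g_{ss}g_{tt}$, and so

$$\nabla^2g\succeq\tfrac{\sigma^2}2\,\mathrm{diag}(g_{ss},g_{tt})=2\lambda\,\mathrm{diag}(g_{ss},g_{tt}).$$

Take $f_i(s)=s^2/2-s$, $g_{i,i+1}=g$ and $g_{i+1,i}=0$. Then (2) holds, and $\mathbf I\preceq\mathbf H\preceq\kappa\mathbf I$.

*Local moves are short.* Put $Q(\mathbf d)=\frac12\|\mathbf d\|^2+\sum_i\psi_\Lambda(d_i,d_{i+1})$, so that

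$$0\le F(\mathbf d)-Q(\mathbf d)+\sum_id_i\le n\Lambda\nu^2.$$

Let $\vartheta=l/(l+2)=(1-\sigma)/(1+\sigma)$. Suppose that $\mathbf d$ is supported on $2K+1$ consecutive nodes and $Q(\mathbf d)\le1/2$.

Each pair $(d_i,d_{i+1})$ is within $\Lambda^{-1/2}$ of a point $w$ with $\psi(w)\le1$. Such a point has $w_2\ge0$ and $w_1\le w_2^\vartheta$. Thus $y_i=(d_i)_++\Lambda^{-1/2}$ satisfies

$$y_i\le2\Lambda^{-1/2}+y_{i+1}^\vartheta\le3y_{i+1}^\vartheta.$$

At the first node after the support, $y_i=\Lambda^{-1/2}$. Iterating backward from that node gives

$$\sum_id_i\le U:=(2K+1)\,3^{1/(1-\vartheta)}\Lambda^{-\vartheta^{2K+1}/2}.$$

By homogeneity, $\sum_id_i\le U\sqrt{2Q(\mathbf d)}$ for every $\mathbf d$ with such a support.

Choose $\nu$ so that $n\Lambda\nu^2\le\min\{U^2,n/12\}$. A proposal with $F(\mathbf d)\le F(\mathbf 0)$ then satisfies $Q(\mathbf d)-U\sqrt{2Q(\mathbf d)}\le U^2$. This forces $\sqrt{2Q(\mathbf d)}\le3U$, and so $\sum_id_i\le3U^2$. Adding the $n$ proposals with any step size in $(0,1]$ gives $F(\mathbf x_1)\ge-3nU^2$. Therefore

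$$F(\mathbf 0)-F(\mathbf x_1)\le4nU^2.$$

On the other hand, evaluating $F$ at the constant vector $1/3$ shows that

$$F(\mathbf 0)-F^*\ge n/6-n/12=n/12.$$

The ratio is thus at most $48U^2$. The claim follows from $\Lambda\ge\kappa/5$, $9^{1/(1-\vartheta)}\le e^{1/\sqrt\lambda}$ and $\vartheta\ge e^{-5\sqrt\lambda}$. $\blacksquare$

### H. Proof of Theorem 3

*Evaluations per iteration.* Let $\mathbf h$ be the restriction of $\nabla F(\mathbf x_t)$ to $\mathcal N_a$. If $\mathbf h=\mathbf 0$, take $\mathbf d^a=\mathbf 0$. Otherwise, the local minimizer lies in the ball $\|\mathbf d\|\le\|\mathbf h\|/m$, whose dimension is at most $pV$.

On this ball the range of the objective is at most $2M\|\mathbf h\|^2/m^2$, while $\delta_a\ge\|\mathbf h\|^2/(2M)$. The range is therefore at most $4\kappa^2\delta_a$. Hence $\lceil3pV\log(8\kappa^2)\rceil$ center-of-gravity evaluations suffice for Step 1.

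*Rounds per evaluation.* Node $a$ sends each $i\in\mathcal N_a$ its trial block, and neighbors exchange their trial values. Node $i$ then returns its gradient block and its share of the change in cost. A link with both ends in $\mathcal N_a$ is shared equally, and any other affected link is reported by its end in $\mathcal N_a$.

All centers work simultaneously. A node relays messages for at most $V$ centers, and at most $V$ messages for each. Advancing all messages by one hop thus takes $O(V^2)$ rounds, and one evaluation takes $O(KV^2)$ rounds. Obtaining $\mathbf h$ and performing Step 2 cost no more than one evaluation each.

*Total.* An iteration takes $O(pKV^3\log(2\kappa))$ rounds. By Theorem 1, $O(V^2\log(1/\varepsilon))$ iterations suffice. Since $K\le V$, this gives the bound on $R$. Parts 1) and 2) follow by taking $V=(C+1)^{K_*}$ and $V=AK_*^d$, respectively.

For the last assertion, run Algorithm 1 until (3) guarantees $F(\mathbf x_t)-F^*\le m^3/(8L^2)$. Strong convexity then gives $\|\mathbf x_t-\mathbf x^*\|\le m/(2L)$, and Theorem 2 applies. $\blacksquare$

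## References

[1] X. Cao and K. J. R. Liu, "Distributed Newton's method for network cost minimization," *IEEE Trans. Autom. Control*, vol. 66, no. 3, 2021.

[2] A. Mokhtari, Q. Ling, and A. Ribeiro, "Network Newton distributed optimization methods," *IEEE Trans. Signal Process.*, vol. 65, no. 1, pp. 146–161, 2017.

[3] J. Chen, C. Richard, and A. H. Sayed, "Multitask diffusion adaptation over networks," *IEEE Trans. Signal Process.*, vol. 62, no. 16, pp. 4129–4144, 2014.

[4] K. Ding, M. Maros, and G. Scutari, "A new decomposition paradigm for graph-structured nonlinear programs via message passing," arXiv:2512.24676.

[5] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[6] S. P. Karimireddy, S. U. Stich, and M. Jaggi, "Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients," arXiv:1806.00413.

[7] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, vol. 28, no. 1, pp. 333–354, 2018.

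[8] X.-C. Tai and J. Xu, "Global and uniform convergence of subspace correction methods for some convex optimization problems," *Math. Comp.*, vol. 71, pp. 105–124, 2002.

[9] J. Park, "Additive Schwarz methods for convex optimization as gradient methods," arXiv:1912.03617.

[10] J. Park, "Additive Schwarz methods for semilinear elliptic problems with convex energy functionals: Convergence rate independent of nonlinearity," arXiv:2308.09997.

[11] Y.-J. Lee and J. Park, "On the linear convergence of additive Schwarz methods for the $p$-Laplacian," arXiv:2210.09183.

[12] S. Shin, V. M. Zavala, and M. Anitescu, "Decentralized schemes with overlap for solving graph-structured optimization problems," arXiv:1810.00491.

[13] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," arXiv:2101.03067.

[14] P. Rebeschini and S. Tatikonda, "Locality in network optimization," arXiv:1509.06246.

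[15] R. Brown *et al.*, "On local computation for optimization in multi-agent systems," arXiv:2002.12313.

[16] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, vol. 8, no. 3–4, pp. 231–357, 2015.

[17] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.

[18] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, pp. 4037–4049, 2017.

[19] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2015.
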